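# The Number of Bits Needed to Elicit a Smooth Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal wants to learn a statistic of the distribution of a future outcome, up to an error $\varepsilon$, by offering an expert a finite menu of outcome-contingent payments. For a finite outcome space and any infinitely differentiable statistic, real- or vector-valued, I show that the smallest adequate menu has $\varepsilon^{-\kappa+o(1)}$ entries. The exponent $\kappa$ is rational and is given by an explicit formula in the Taylor series of the statistic. It equals the exponent required by the convexity of messages alone. For real-valued statistics, $\kappa$ is half the largest rank of the bordered Hessian. It is $3/2$ for the variance, $2$ for the skewness and $5/2$ for the kurtosis, when there are enough outcomes and their probabilities are bounded away from zero. For vector-valued statistics, two derivatives do not determine the exponent, and its denominator can be arbitrarily large.

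## 1 Introduction

A principal who pays an expert according to his report and a future outcome can learn the mean of a random variable, but she cannot ask for the variance alone. Lambert (2009) gives two criteria that explain such facts. A regular real-valued parameter can be elicited exactly when its level sets are convex. A question with finitely many answers can be elicited exactly when the answers form a power diagram, which is a stronger condition than convexity.

When a statistic fails these tests, the principal must ask for more than she wants to know. Communication is costly, so she would like to ask for as little as possible. Lambert measures the cost by the number of real parameters reported, the *elicitation complexity*. This measure depends on the restrictions placed on reports, since one real number can encode a whole distribution. It also charges as much for a parameter that is needed roughly as for one that is needed precisely. Its value has been determined for particular families of statistics (Frongillo and Kash, 2021; Jia, 2026).

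In this paper I measure communication directly. How many messages must a truthful scheme offer if the principal is to learn the statistic within $\varepsilon$?

The variance shows that counting parameters gives the wrong answer. Reporting two moments within $\varepsilon$ takes about $\varepsilon^{-2}$ messages. The principal could instead ask for an estimate $\hat\mu$ of the mean within $\sqrt\varepsilon$, and then for $\mathbb E(X-\hat\mu)^2$ within $\varepsilon$. The latter quantity exceeds the variance by at most $\varepsilon$. If the second question carries small stakes, the expert has little reason to distort his first answer. There are only about $\varepsilon^{-3/2}$ pairs of answers, so the variance costs at most one and a half numbers.

The main result determines this cost for every smooth statistic on a finite outcome space. The principal needs $(\kappa+o(1))\log_2(1/\varepsilon)$ bits, where $\kappa$ is a rational number defined by the Taylor series of the statistic. The statistic may have any number of components, and no assumption is made on its level sets, its rank or its critical points. The lower bound uses only the convexity of the set of distributions under which a message is optimal. Thus convexity, although it does not suffice for elicitation, accounts for the whole cost of truthfulness to leading order. For analytic statistics the threshold is sharp: below it, the probability of success tends to zero under every prior with a density.

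I then compute $\kappa$. For real-valued statistics it is half the largest rank of a matrix of first and second derivatives. For vectors of quadratic statistics, such as covariance matrices, it is given by a noncommutative rank. In general, higher derivatives cannot be dispensed with.

Section 2 sets up the model. Section 3 states the main results, and Section 4 evaluates the exponent. Section 5 reviews earlier work and Section 6 concludes. The proofs are in the appendix.

## 2 The model

The setting is that of Lambert (2009). An outcome $\omega$ will be drawn from a finite set $\Omega$ according to a distribution $p$. The expert, Bob, knows $p$ and is risk neutral. The principal, Alice, knows only that $p$ belongs to a compact convex set $\mathcal P\subseteq\Delta(\Omega)$ with nonempty interior. I identify the affine hull of $\Delta(\Omega)$ with $\mathbb R^d$, where $d=|\Omega|-1\ge1$.

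### 2.1 Statistics

Alice is interested in $\Gamma(p)\in\mathbb R^m$. The statistic $\Gamma$ is *smooth* if it is infinitely differentiable on a neighborhood of $\mathcal P$ in $\mathbb R^d$, and *analytic* if it is real-analytic there. Moments and covariances are analytic with $\mathcal P=\Delta(\Omega)$. Skewness, kurtosis, correlation and entropy are analytic when $\mathcal P$ lies in the interior of the simplex.

### 2.2 Compensation schemes

A *scheme* consists of a finite set of messages, a contract that pays $\Pi(a,\omega)$ for message $a$ and outcome $\omega$, and an estimate $g(a)\in\mathbb R^m$ for each message. A *best response* under $p$ maximizes $\mathbb E_{\omega\sim p}\Pi(a,\omega)$. The scheme is *$\varepsilon$-accurate at $p$* if every best response $a$ satisfies $|g(a)-\Gamma(p)|\le\varepsilon$. Let $N(\varepsilon)$ be the least number of messages in a scheme that is $\varepsilon$-accurate at every $p\in\mathcal P$.

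Let $A_a$ be the set of distributions under which $a$ is a best response. Delete messages with duplicate payments and those for which $A_a$ has empty interior. The remaining sets form an information set for which $\Pi$ is strictly proper. By Lambert's Theorem 4.1, $N(\varepsilon)$ is therefore the size of the smallest power diagram that determines $\Gamma$ within $\varepsilon$ on $\mathcal P$. The model includes deterministic interviews in which questions depend on earlier answers, since a transcript can be treated as a message.

For comparison, let $N_{\rm conv}(\varepsilon)$ be the least number of convex subsets of $\mathcal P$ that cover it and on each of which $\Gamma$ is within $\varepsilon$ of a constant. These sets may overlap and need not come from any contract. Each $A_a$ is convex, so $N_{\rm conv}(\varepsilon)\le N(\varepsilon)$.

### 2.3 Notation

The $n$th derivative of $\Gamma$ at $p$ is the symmetric multilinear map $D^n\Gamma(p)$. For $\nu\in\mathbb N^d$, I write $t^\nu=\prod_i t_i^{\nu_i}$ and $|\nu|=\sum_i\nu_i$. Volumes, densities and codimensions refer to $\mathbb R^d$. Throughout, $\Omega$, $\mathcal P$ and $\Gamma$ are fixed as $\varepsilon\to0$.

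## 3 The cost of elicitation

Take a basis $e_1,\dots,e_d$ of $\mathbb R^d$ and give each $e_i$ a weight $w_i\ge0$. The weighted basis is *admissible at $p$* if every monomial $t^\nu$ that appears in the Taylor series of some component of
$$t\mapsto\Gamma\Big(p+\sum_i t_ie_i\Big)-\Gamma(p)$$
satisfies $w\cdot\nu\ge1$. Informally, knowing each $t_i$ within $\varepsilon^{w_i}$ determines every term of the series within $O(\varepsilon)$. Define
$$\kappa(p)=\inf\{w_1+\dots+w_d:\ (e,w)\text{ is admissible at }p\},\qquad \kappa=\sup_{p\in\mathcal P}\kappa(p).\tag{3.1}$$

**Theorem 3.1.** *Let $\Gamma$ be a smooth statistic. The infimum and supremum in (3.1) are attained, $\kappa$ is rational, and*
$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\lim_{\varepsilon\to0}\frac{\log N_{\rm conv}(\varepsilon)}{\log(1/\varepsilon)}=\kappa .$$

**Example 3.1.** Let $\Gamma$ be the variance of a variable $X$ that takes at least three values, and let $\mu$ be its mean under $p$. Use as the first two coordinates the changes $t_1$ and $t_2$ in the expectations of $X$ and $(X-\mu)^2$. The variance changes by $t_2-t_1^2$. The weights $(\tfrac12,1,0,\dots,0)$ are admissible, and they correspond to the two questions of the introduction. Theorem 4.1 below shows that they are optimal.

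The lower bound in Theorem 3.1 comes from volumes. A convex set is comparable to a box, whose sides can be written $\varepsilon^{w_i}$. If $\Gamma$ varies by $O(\varepsilon)$ on a sequence of such sets shrinking to $p$, the limiting weights are admissible at $p$. Near a point where $\kappa(p)=\kappa$, each message therefore covers a volume of at most about $\varepsilon^\kappa$.

The upper bound faces a different obstacle. The best box may turn as $p$ moves, and may change shape abruptly near degenerate points. There is no reason for these boxes to fit into a partition, let alone a power diagram.

The proof avoids fitting them together. Alice locates $p$ in rounds. At each round she has an ellipsoid on which $\Gamma$ varies little, and she knows that $p$ lies in a much smaller concentric copy of it. Admissibility is unaffected by linear changes of coordinates. She can thus treat the ellipsoid as a ball and shrink it according to the optimal weights at its center. Because of the margin, this one new shape serves all the distributions that remain possible. She pays for the margin only once, at the start. Rapidly decreasing stakes then combine the rounds into a single contract.

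The resulting contract has bounded payments, and it tolerates polynomially small mistakes on Bob's part.

**Theorem 3.2.** *Let $\Gamma$ be smooth and let $\beta>\kappa$. There is $\gamma>0$ such that, for all small $\varepsilon$, some scheme with at most $\varepsilon^{-\beta}$ messages and payments in $[0,1]$ has the following property. For every $p\in\mathcal P$, every message $a$ whose expected payment is within $\varepsilon^\gamma$ of the maximum satisfies $|g(a)-\Gamma(p)|\le\varepsilon$.*

One might suspect that the cost is due to a few unfavorable distributions. For analytic statistics it is not.

**Theorem 3.3.** *Let $\Gamma$ be analytic. Then $\kappa(p)=\kappa$ for almost every $p\in\mathcal P$. Moreover, let $\beta<\kappa$, and draw $p$ from a prior on $\mathcal P$ that has a density. The probability that a scheme is $\varepsilon$-accurate at $p$ tends to zero with $\varepsilon$, uniformly over schemes with at most $\varepsilon^{-\beta}$ messages.*

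By averaging, the same conclusion holds if Alice draws the scheme at random and shows it to Bob before he answers.

## 4 Computing the exponent

### 4.1 Real-valued statistics

When $m=1$, the optimization over weighted bases can be solved in closed form. Let
$$H(p)=\begin{pmatrix}0&\nabla\Gamma(p)^{\mathsf T}\\ \nabla\Gamma(p)&\nabla^2\Gamma(p)\end{pmatrix}$$
be the bordered Hessian.

**Theorem 4.1.** *If $\Gamma$ is smooth and real-valued, then*
$$\kappa=\tfrac12\max_{p\in\mathcal P}\operatorname{rank}H(p).$$

Where the gradient is nonzero, the rank of $H$ is $2+r$, with $r$ the number of nonzero principal curvatures of the level set. Alice thus pays for one number, plus half a number for each direction in which the level sets bend. Other directions are free because, where $r$ is locally constant, the level set contains affine pieces in those directions, and its tangent hyperplane is constant along them.

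In particular, the exponent of a nonconstant smooth real-valued statistic belongs to $\{1,\tfrac32,2,\dots,|\Omega|/2\}$. Any curvature of a level set at a regular point raises the number of bits by at least half, asymptotically.

**Example 4.1.** Let $\mathcal P$ lie in the interior of the simplex. For each statistic built from moments, assume that the monomials whose expectations it involves are linearly independent on $\Omega$, together with the constant $1$. Appendix B.2 derives the following values.

| Statistic | $\kappa$ |
|---|---|
| Mean | $1$ |
| Variance | $3/2$ |
| Covariance | $2$ |
| Central moment of any order $n\ge3$ | $2$ |
| Skewness | $2$ |
| Kurtosis | $5/2$ |
| Correlation | $5/2$ |
| Entropy | $\lvert\Omega\rvert/2$ |

The central moments deserve a comment. Jia (2026) shows that an identifiable elicitable report that determines the $n$th central moment exactly needs $n$ coordinates. Measured in bits, that moment costs two numbers, however large $n$ is.

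### 4.2 Vector-valued statistics

For general $m$, the role of the bordered Hessian is played by
$$\kappa_2(p)=\tfrac12\min\{\operatorname{codim}U+\operatorname{codim}W\},$$
where $U$ and $W$ range over the subspaces of $\ker D\Gamma(p)$ such that $D^2\Gamma(p)(U,W)=0$.

**Theorem 4.2.** *If $\Gamma$ is smooth, then $\kappa(p)\ge\kappa_2(p)$ for all $p\in\mathcal P$. Equality holds if the components of $\Gamma$ are polynomials of degree at most two.*

By the characterization of Fortin and Reutenauer (2004), $\kappa_2(p)$ is the rank of $D\Gamma(p)$ plus half the noncommutative rank of the Hessians of the components, restricted to $\ker D\Gamma(p)$. For rational data, noncommutative rank can be computed in polynomial time (Garg et al., 2016).

**Example 4.2.** Alice wants the covariance matrix of $X_1,\dots,X_n$, where the functions $1$, $X_i$ and $X_iX_j$ $(i\le j)$ are linearly independent. The rank of $D\Gamma$ is $k=n(n+1)/2$. Let $\bar u\in\mathbb R^n$ be the change in the means along a direction $u$. The map $u\mapsto\bar u$ sends $\ker D\Gamma$ onto $\mathbb R^n$, and
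$$D^2\Gamma(u,v)=-(\bar u\bar v^{\mathsf T}+\bar v\bar u^{\mathsf T}).$$
This vanishes exactly when $\bar u=0$ or $\bar v=0$. Hence $\kappa=k+n/2=n(n+2)/2$.

The gap found for real-valued statistics persists in every dimension.

**Corollary 4.3.** *Let $\Gamma$ be analytic, and let $k$ be the largest rank of $D\Gamma$ on $\mathcal P$. If the level sets are locally affine at all interior points of rank $k$, then $\kappa=k$. Otherwise $\kappa\ge k+\tfrac12$.*

These results suggest that $\kappa$ should always be a multiple of $1/2$, determined by two derivatives. This already fails for two cubic polynomials.

**Theorem 4.4.** *Let $\tau_0=0$ and $\tau_i=(1-\tau_{i-1})/2$. For every $n\ge1$ there is a statistic on $5n+8$ outcomes, with two components that are cubic polynomials, such that at every $p$*
$$\kappa_2(p)=2n+4,\qquad \kappa(p)=2n+4+\tau_1+\dots+\tau_n .$$
*In lowest terms, its exponent has denominator $2^n$.*

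Ordinarily, a cubic term reveals itself through the quadratic terms that it creates at nearby points. In the construction, all these quadratic terms are absorbed by a linear change of coordinates, because the adjugate of a $2\times2$ matrix is linear in its entries. The cubic terms then raise the cost without ever raising $\kappa_2$.

## 5 Related literature

Elicitation complexity was introduced by Lambert, Pennock and Shoham (2008). Lambert (2009), whose model I use, characterizes continuous and finite elicitable information. His Corollary 4.6 turns an elicitable real parameter into a finite question, and so gives $N(\varepsilon)=O(1/\varepsilon)$ for such parameters. Frongillo and Kash (2015) show that convex level sets do not suffice for vector-valued elicitation. Frongillo and Kash (2021) determine the complexity of many statistics that are Bayes risks, and Jia (2026) that of central and standardized moments, among identifiable reports. These results count coordinates for exact recovery. They do not determine $N(\varepsilon)$, and the present results do not determine the number of coordinates. In mechanism design, the number of additional bits required by incentives was studied by Fadel and Segal (2009).

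The closest quantitative results belong to approximation theory. Davydov (2012) and Davydov, Kozynenko and Skorokhodov (2020) show that piecewise constants on $N$ convex cells approximate sufficiently smooth real functions at the rate $N^{-2/(d+1)}$. This rate cannot be improved if the Hessian is definite somewhere. For $N_{\rm conv}$, it corresponds to the largest value, $(d+1)/2$, in Theorem 4.1. Theorem 3.1 gives the exponent of each individual smooth map, including degenerate and vector-valued ones, and attains it with power diagrams. To my knowledge, the general formula is new even without incentive constraints.

Several ingredients have earlier sources. Asking a question that depends on a previous answer is the idea of conditional elicitation (Emmer, Kratz and Tasche, 2015). Nested power diagrams are studied by Jaume and Rote (2016) and by Whitmeyer (2026), who gives them a lexicographic interpretation. Iterating an anisotropic rescaling is a familiar device in harmonic analysis (Pramanik and Seeger, 2007).

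The quantity $\kappa(p)$ also has antecedents. In a fixed basis, the least admissible total weight is the reciprocal of the Newton distance (Varchenko, 1976). Minimizing over bases gives a version, for Taylor series and linear coordinates, of the $G$-stable rank of Derksen (2022) and Jiang (2024). Gressman (2019) relates volumes of convex sets to invariant theory in his study of affine curvature. The use of symmetries to choose optimal flags, in Appendices A.4 and B.5, is in the spirit of Kempf (1978).

## 6 Summary and conclusions

On a finite outcome space, eliciting a smooth statistic within $\varepsilon$ takes $(\kappa+o(1))\log_2(1/\varepsilon)$ bits. The exponent is a local algebraic quantity, and for a real-valued statistic it is obtained from the rank of one matrix. The gap between convex covers and power diagrams, which matters for exact elicitation, does not affect it.

The results concern the leading term for a fixed statistic. The lower-order terms depend on the statistic and on the number of outcomes, and I have not tried to optimize them. The model excludes payments based on several independent outcomes, and interviews in which a lottery is drawn between two of Bob's answers. It remains open which rational numbers occur as exponents of vector-valued statistics.

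## A Proofs of Section 3

### A.1 Two lemmas

Replacing each $w_i$ by $\min(w_i,1)$ preserves admissibility, so weights may be taken in $[0,1]$. Order them so that $w_1\le\dots\le w_d$, and let $V_i=\operatorname{span}(e_1,\dots,e_i)$. By multilinearity, admissibility at $p$ is equivalent to
$$D^n\Gamma(p)(V_{i_1},\dots,V_{i_n})=0\quad\text{whenever } n\ge1\text{ and } w_{i_1}+\dots+w_{i_n}<1.\tag{A.1}$$
It thus depends on the basis only through the flag $V_1\subset\dots\subset V_d$.

**Lemma A.1.** *Let $\Gamma$ be smooth.*

1. *For every $p\in\mathcal P$ and every inner product, $\kappa(p)$ is attained by an orthonormal basis with rational weights in $[0,1]$.*
2. *The function $p\mapsto\kappa(p)$ is lower semicontinuous and attains its supremum on $\mathcal P$.*

*Proof.* The Gram–Schmidt process preserves flags, so bases may be taken orthonormal. Failure of admissibility is witnessed by a nonzero Taylor coefficient and a strict inequality $w\cdot\nu<1$. It is therefore an open condition on $(p,e,w)$. Orthonormal bases and weights in $[0,1]^d$ form a compact set. Hence $\kappa(p)$ is attained and is lower semicontinuous.

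Fix an optimal basis at each $p$, and let $I_p$ be the ideal generated by the monomials that appear in the corresponding Taylor series. Then
$$\kappa(p)=\min\Big\{\sum_iw_i:\ w\in[0,1]^d,\ w\cdot\nu\ge1\text{ for all }t^\nu\in I_p\Big\}.$$
Since $I_p$ is finitely generated, this is a finite linear program with integer data, and it has a rational solution. The formula also shows that $I_q\subseteq I_p$ implies $\kappa(q)\le\kappa(p)$.

Suppose the supremum is not attained. Then $\kappa(p_1)<\kappa(p_2)<\cdots$ for some sequence, and $I_{p_j}\not\subseteq I_{p_i}$ for $i<j$. By Ramsey's theorem, an infinite subsequence of these ideals is either strictly increasing or pairwise incomparable. The first case contradicts Hilbert's basis theorem. The second contradicts the theorem of Maclagan (2001) that every antichain of monomial ideals in finitely many variables is finite. ∎

**Lemma A.2.** *Let $\Gamma$ be smooth, $p\in\mathcal P$, $0<\beta<\kappa(p)$ and $0<\theta\le1$. There is $\rho>0$ with the following property. Let $\varepsilon<\rho$, and let $K\subseteq\mathcal P$ be a convex set contained in the ball of radius $\rho$ around $p$. If $\Gamma$ is within $\varepsilon$ of a constant on a fraction at least $\theta$ of the volume of $K$, then $\operatorname{vol}K\le\varepsilon^\beta$.*

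*Proof.* Otherwise there are $\varepsilon_n\to0$, constants $g_n$, and convex sets $K_n$ shrinking to $p$, such that $\operatorname{vol}K_n>\varepsilon_n^\beta$ and $|\Gamma-g_n|\le\varepsilon_n$ on a fraction at least $\theta$ of $K_n$.

By John's ellipsoid theorem, $K_n$ lies in a rectangular box $Q_n$ whose volume and diameter exceed those of $K_n$ by at most a factor $C_d$. Write its side lengths as $\varepsilon_n^{w_{n,i}}$. For large $n$, we have $w_{n,i}\ge0$ and $\sum_iw_{n,i}\le\beta$. Along a subsequence, $w_n\to w$ and the axes of $Q_n$ converge to an orthonormal basis $e$. I show that $(e,w)$ is admissible at $p$, which contradicts $\kappa(p)>\beta$.

Fix $\nu\ne0$ with $w\cdot\nu<1$. Choose an integer $\ell\ge|\nu|$ with $w\cdot\nu+|\nu|/\ell<1$. Divide each side of $Q_n$ into $k_n=\lceil\varepsilon_n^{-1/\ell}\rceil$ equal parts. In one of the resulting boxes, $|\Gamma-g_n|\le\varepsilon_n$ on a fraction at least $\theta/C_d$ of the volume. Let $T_n$ be the Taylor polynomial of degree $\ell$ of $\Gamma-g_n$ at the center of this box. The box has diameter $O(\varepsilon_n^{1/\ell})$, so the Taylor remainder on it is $O(\varepsilon_n)$. Thus $T_n=O(\varepsilon_n)$ on a fixed fraction of the box.

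If a polynomial of degree at most $\ell$ is bounded by $1$ on a fixed fraction of the unit cube, its coefficients are bounded in terms of $d$, $\ell$ and that fraction (Brudnyi and Ganzburg, 1973). Let $c_n$ be the coefficient of $t^\nu$ in $T_n$, in the orthonormal axes of $Q_n$. Rescaling the box to a cube gives
$$|c_n|\,\varepsilon_n^{w_n\cdot\nu}k_n^{-|\nu|}=O(\varepsilon_n).$$
By the choice of $\ell$, $c_n\to0$. But $c_n$ converges to the coefficient of $t^\nu$ at $p$ in the basis $e$, which is therefore zero. ∎

### A.2 Proof of Theorem 3.2

Fix an integer $J\ge1$ with $\kappa+3d/J<\beta$. Let $h\in(0,1)$ and $\delta=h^2/2$. Constants below may depend on $\Gamma$, $\mathcal P$ and $J$, but not on $h$.

Ellipsoids are closed and centered at the origin, and $\|\cdot\|_E$ is the Euclidean norm with unit ball $E$. Fix a ball $E_0$ such that $\mathcal P+E_0$ lies in the domain of $\Gamma$. Call a pair $(x,E)$ *good of order $j$, with constant $c$*, if
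$$x\in\mathcal P,\qquad E\subseteq h^{j/J}E_0,\qquad |\Gamma(x+y)-\Gamma(x)|\le c\,h^j\ \text{ for all }y\in E .$$

**Step 1: one round.** *Let $(x,E)$ be good of order $j<J$ with constant $c$. There is an ellipsoid $E'$ with*
$$\delta E\subseteq E'\subseteq E,\qquad \operatorname{vol}E'\ge2^{-d}h^{\kappa+d/J}\operatorname{vol}E,\tag{A.2}$$
*such that $(x',E')$ is good of order $j+1$ for every $x'\in\mathcal P\cap(x+\delta E)$. The new constant depends only on $c$, $\Gamma$, $\mathcal P$ and $J$.*

Let $T$ be the Taylor polynomial of degree $J$ of $y\mapsto\Gamma(x+y)-\Gamma(x)$. For $i\in\{j,j+1\}$, the remainder on $h^{i/J}E_0$ is $O(h^{i(J+1)/J})=O(h^i)$. In particular, $T=O(h^j)$ on $E$.

By Lemma A.1, there is a basis that is orthonormal for $\|\cdot\|_E$ and admissible at $x$, with weights in $[0,1]$ of sum at most $\kappa$. In the corresponding coordinates $t$, the ellipsoid $E$ is the unit ball. All norms on polynomials of degree at most $J$ are equivalent, so the coefficients of $T$ in these coordinates are $O(h^j)$. The implied constant does not depend on the shape of $E$.

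Let $F$ be the image of $E$ under $t_i\mapsto h^{w_i+1/J}t_i$. Then
$$h^2E\subseteq F\subseteq h^{1/J}E\subseteq h^{(j+1)/J}E_0 .$$
On $F$, every monomial of $T$ satisfies $|t^\nu|\le h^{w\cdot\nu}\le h$. Adding the remainder gives $\Gamma(x+y)-\Gamma(x)=O(h^{j+1})$ for $y\in F$.

Put $E'=F/2$, which satisfies (A.2). If $x'-x\in\delta E\subseteq E'$, then $x'+E'\subseteq x+F$. Hence $\Gamma$ varies by $O(h^{j+1})$ on $x'+E'$, as required.

**Step 2: the messages.** I build a forest whose nodes $v$ of depth $j=0,\dots,J$ are good pairs $(x_v,E_v)$ of order $j$, with a constant $c_j\ge1$ independent of $h$. An *$E$-net* of a set is a maximal subset whose points are at mutual distance greater than $\delta/2$ in $\|\cdot\|_E$. Every point of the set is within $\delta/2$ of the net.

The nodes of depth $0$ are the pairs $(x,E_0)$, with $x$ in an $E_0$-net of $\mathcal P$. There are $O(\delta^{-d})=O(h^{-2d})$ of them, and I regard them as siblings.

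For a node $v$ of depth less than $J$, take $E'$ from Step 1. Its children are the pairs $(x',E')$, with $x'$ in an $E'$-net of the nonempty set $\mathcal P\cap(x_v+\delta E_v)$. The sets $x'+(\delta/4)E'$ are disjoint and lie in $x_v+(5\delta/4)E_v$. By (A.2), there are at most $10^dh^{-\kappa-d/J}$ children.

The messages are the nodes $a$ of depth $J$, with estimates $g(a)=\Gamma(x_a)$. Their number is
$$O(h^{-J\kappa-3d}).\tag{A.3}$$

**Step 3: the contract.** For each node, put
$$s_v(p)=\|p\|_{E_v}^2-\|p-x_v\|_{E_v}^2 .$$
This function is affine in $p$. Since $E_v\supseteq\delta^JE_0$, we have $|s_v|\le L$ on $\Delta(\Omega)$, where $L=C\delta^{-2J}$ for a constant $C\ge1$. Let $\eta=\delta^2/(16L)$. For the message $a$ reached by the path $v_0,\dots,v_J$, define
$$S_a(p)=\sum_{j=0}^J\eta^js_{v_j}(p),\qquad \Pi(a,\omega)=\frac12+\frac{S_a(1_\omega)}{4L},$$
where $1_\omega$ is the point mass at $\omega$. Payments lie in $[0,1]$, and the expected payment is $\frac12+S_a(p)/(4L)$.

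Let $p\in\mathcal P$, and suppose that the expected payment of $a$ is within $\eta^{J+1}$ of the maximum. Equivalently, $S_a(p)$ is within $\eta^J\delta^2/4$ of its maximum over messages. I claim that $p\in x_{v_j}+\delta E_{v_j}$ for all $j$.

Suppose the claim first fails at $j$. Then $p$ belongs to the set whose net defined $v_j$ and its siblings. Some sibling $v'$ is therefore centered within $\delta/2$ of $p$. Siblings share the same norm, so
$$s_{v'}(p)-s_{v_j}(p)>\delta^2-\delta^2/4 .$$
For any message $a'$ whose path passes through $v'$,
$$S_{a'}(p)-S_a(p)>\tfrac34\eta^j\delta^2-2L\sum_{i>j}\eta^i\ \ge\ \tfrac12\eta^j\delta^2 .$$
This contradicts the choice of $a$ and proves the claim. Taking $j=J$ gives $|\Gamma(p)-g(a)|\le c_Jh^J$.

Finally, choose $h$ so that $c_Jh^J=\varepsilon$. By (A.3), there are $O(\varepsilon^{-\kappa-3d/J})$ messages, which is at most $\varepsilon^{-\beta}$ for small $\varepsilon$. The tolerance $\eta^{J+1}$ is a constant times a fixed power of $\varepsilon$, so it exceeds $\varepsilon^\gamma$ for a suitable $\gamma$ and all small $\varepsilon$. ∎

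### A.3 Proof of Theorem 3.1

Lemma A.1 gives attainment and rationality. Theorem 3.2 gives $N(\varepsilon)\le\varepsilon^{-\kappa-o(1)}$. Since $1\le N_{\rm conv}\le N$, it remains to bound $N_{\rm conv}$ from below when $\kappa>0$.

Let $0<\beta<\kappa$, and choose $p$ with $\kappa(p)=\kappa$. Take $\rho$ from Lemma A.2 with $\theta=1$. The intersection $O$ of $\mathcal P$ with the ball of radius $\rho$ around $p$ is convex and has positive volume. For $\varepsilon<\rho$, each set of a cover counted by $N_{\rm conv}(\varepsilon)$ meets $O$ in volume at most $\varepsilon^\beta$. Hence $N_{\rm conv}(\varepsilon)\ge\varepsilon^{-\beta}\operatorname{vol}O$. ∎

### A.4 Proof of Theorem 3.3

**Step 1: complex flags do no better than real ones.** Extend the derivatives at $p$ multilinearly to $\mathbb C^d$. Suppose that a complex flag $(V_i)$ satisfies (A.1) with weights $w$. The derivatives are real, so the conjugate flag $(\overline V_i)$ does too.

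Any two flags have a common adapted basis. That is, there are a basis $f_1,\dots,f_d$ and a permutation $\sigma$ with
$$V_i=\operatorname{span}\{f_j:j\le i\},\qquad \overline V_i=\operatorname{span}\{f_j:\sigma(j)\le i\}.$$
Give $f_j$ the weight $w'_j=(w_j+w_{\sigma(j)})/2$. The total weight is unchanged. If a tuple of the $f_j$ has new weight less than $1$, it has weight less than $1$ for one of the two flags, and the derivative vanishes on it. Moreover, for each real $c$,
$$\operatorname{span}\{f_j:w'_j\le c\}=\sum_{w_i+w_l\le2c}V_i\cap\overline V_l .$$
These nested spaces are invariant under conjugation, so they admit a real adapted basis. With the weights $w'$, that basis is admissible. Hence $\kappa(p)\le\sum_iw_i$.

**Step 2: $\kappa(p)=\kappa$ almost everywhere.** Choose $p^*$ with $\kappa(p^*)=\kappa$, and fix ordered rational weights $w$ of sum less than $\kappa$. By Step 1, no complex flag satisfies (A.1) at $p^*$. The space of flags is compact, so for some $\ell$ the conditions with $n\le\ell$ already have no solution.

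Consider the tuples of multilinear maps of orders $1,\dots,\ell$ for which these conditions do have a solution. The flag variety is projective, so by elimination theory these tuples form an algebraic set. Some polynomial $\Phi$ therefore vanishes on this set but not at the derivatives of $\Gamma$ at $p^*$. The function
$$p\mapsto\Phi(D\Gamma(p),\dots,D^\ell\Gamma(p))$$
is analytic and not identically zero on a connected neighborhood of $\mathcal P$. Its zero set is null, and contains every point at which $w$ is admissible for some basis. By Lemma A.1, the set $\{p:\kappa(p)<\kappa\}$ is covered by countably many such null sets.

**Step 3: the probability of success.** We may assume $\beta\ge0$. Fix $\beta'\in(\beta,\kappa)$ and $\theta\in(0,1)$. By Step 2 and Vitali's covering theorem, there are disjoint balls $O_1,\dots,O_r\subseteq\mathcal P$ that leave uncovered a volume of at most $\theta$, and in each of which Lemma A.2 applies with $\beta'$ and $\theta$.

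Take a scheme with at most $\varepsilon^{-\beta}$ messages. Deleting messages with duplicate payments can only enlarge the set on which it is accurate. After this deletion, the sets $A_a$ overlap in null sets. For small $\varepsilon$, Lemma A.2 shows that the scheme is accurate on a volume of at most $\theta\operatorname{vol}(A_a\cap O_i)+\varepsilon^{\beta'}$ within $A_a\cap O_i$. The total volume on which it is accurate is thus at most
$$\theta+\theta\operatorname{vol}\mathcal P+r\,\varepsilon^{\beta'-\beta}.$$
Let $\varepsilon\to0$ and then $\theta\to0$. The volume tends to zero uniformly over schemes. By absolute continuity, so does the prior probability. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

**Lower bound.** Write $H(p)$ in an admissible basis, which does not affect its rank $R$. Give the border the index $0$ and the weight $w_0=0$. Every nonzero entry $H_{ij}$ has $w_i+w_j\ge1$. A nonzero minor of order $R$ provides $R$ nonzero entries in distinct rows and distinct columns. Summing over them gives $R\le2\sum_iw_i$.

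**Upper bound.** By lower semicontinuity of $\kappa(\cdot)$, it suffices to show that $\kappa(p)\le\frac12\operatorname{rank}H(p)$ on a dense set. Where $\Gamma$ is locally constant, $\kappa(p)=0$. Such points form a dense set together with the interior points where $\nabla\Gamma\ne0$ and the rank of $H$ is locally constant. Let $p$ be a point of the second kind.

Choose affine coordinates $(x,v)\in\mathbb R^{d-1}\times\mathbb R$, centered at $p$, in which the level set is locally the graph $v=f(x)$, with $f(0)=0$ and $\nabla f(0)=0$. Differentiating $\Gamma(x,f(x))=\Gamma(p)$ twice shows that the restriction of $D^2\Gamma$ to the tangent space of the graph is $-\partial_v\Gamma\,\nabla^2f$. Hence, along the graph,
$$\operatorname{rank}H=2+\operatorname{rank}\nabla^2f .\tag{B.1}$$
So $\nabla^2f$ has constant rank $r$ near $0$.

What follows is the classical argument that the fibers of a Gauss map are flat. By the constant rank theorem, $\nabla f$ maps a neighborhood of $0$ onto an $r$-dimensional manifold $M$. Its zero set $Z$ is a manifold of dimension $d-1-r$. The Hessian is symmetric, so for $x\in Z$,
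$$T_xZ=\ker\nabla^2f(x)=(\operatorname{im}\nabla^2f(x))^\perp=(T_0M)^\perp .$$
This space, call it $U$, does not depend on $x$. Thus $Z$ coincides with $U$ near $0$. For small $u\in U$ we have $\nabla f(u)=0$ and $f(u)=0$, and therefore
$$\Gamma(u,0)=\Gamma(p),\qquad\nabla_x\Gamma(u,0)=0 .\tag{B.2}$$

Give weight $0$ to a basis of $U$, weight $\frac12$ to $r$ vectors that complete it to a basis of $\mathbb R^{d-1}$, and weight $1$ to the direction of $v$. A monomial of weight less than $1$ involves the coordinates of $U$ and at most one factor of weight $\frac12$. By (B.2), no such monomial appears. Hence $\kappa(p)\le1+r/2=\frac12\operatorname{rank}H(p)$. ∎

### B.2 Calculations for Example 4.1

By linear independence, the moments involved can be completed to a system of affine coordinates. Solve the equation $\Gamma=c$ for one moment as a function $f$ of the others. By Theorem 4.1 and (B.1), $\kappa=1+r/2$, where $r$ is the largest rank of $\nabla^2f$. Write $\mu_j=\mathbb EX^j$, $\mu_X=\mathbb EX$, $\mu_{XX}=\mathbb EX^2$, and similarly for $Y$.

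*Mean, variance and covariance.* Here $f$ is respectively $c$, $\ c+\mu_1^2$ and $c+\mu_X\mu_Y$. So $r=0,1,2$.

*Central moment of order $n\ge3$.* Solve for $\mu_n$. For fixed $\mu_1$, $f$ is affine in the other moments, so $\nabla^2f$ vanishes outside its first row and column. Its $(1,n-1)$ entry is $n$. So $r=2$.

*Skewness.* Here $f=3\mu_1\mu_2-2\mu_1^3+c(\mu_2-\mu_1^2)^{3/2}$. Translating $X$ is an affine change of coordinates, so we may take $\mu_1=0$ at the point considered. Then $\det\nabla^2f=-9-9c^2/4$, and $r=2$.

*Kurtosis.* Here $f=4\mu_1\mu_3-6\mu_1^2\mu_2+3\mu_1^4+c(\mu_2-\mu_1^2)^2$, with $c\ge1$. Then $\det\nabla^2f=-32c$, and $r=3$.

*Correlation.* Here $f=\mu_X\mu_Y+c\sqrt{(\mu_{XX}-\mu_X^2)(\mu_{YY}-\mu_Y^2)}$. Standardize $X$ and $Y$ at the point considered. The Hessian is block diagonal, with blocks
$$\begin{pmatrix}-c&1\\1&-c\end{pmatrix}\quad\text{and}\quad\frac c4\begin{pmatrix}-1&1\\1&-1\end{pmatrix}.$$
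Its rank is at most $3$, with equality on the dense set where $0<|c|<1$.

*Entropy.* The Hessian is negative definite, so $H$ has rank $d+1=|\Omega|$ wherever the gradient is nonzero.

### B.3 Proof of Theorem 4.2

Let $(e,w)$ be admissible, with weights in $[0,1]$. For $s\in(0,1)$, put
$$U=\operatorname{span}\{e_i:w_i<s\},\qquad W=\operatorname{span}\{e_i:w_i<1-s\}.$$
Both spaces lie in $\ker D\Gamma(p)$, and $D^2\Gamma(p)(U,W)=0$. Thus
$$2\kappa_2(p)\le\#\{i:w_i\ge s\}+\#\{i:w_i\ge1-s\}.$$
Integrating over $s$ gives $\kappa_2(p)\le\sum_iw_i$.

Now let $\Gamma$ be quadratic, and let $U$ and $W$ attain $\kappa_2(p)$. Take a basis of $U\cap W$ with weights $0$. Extend it to $U+W$ with weights $\frac12$, and then to $\mathbb R^d$ with weights $1$. We have $D\Gamma(p)(U+W)=0$ and, by symmetry, $D^2\Gamma(p)(U\cap W,U+W)=0$. There are no higher derivatives, so the basis is admissible. Its total weight is
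$$\tfrac12\operatorname{codim}(U\cap W)+\tfrac12\operatorname{codim}(U+W)=\kappa_2(p).\qquad∎$$

### B.4 Proof of Corollary 4.3

The interior points of rank $k$ form an open set $O$, which is dense in $\mathcal P$ by analyticity. In $O$, level sets are manifolds with tangent space $T=\ker D\Gamma$. Their second fundamental form satisfies $D\Gamma(\mathrm{II}(u,v))=-D^2\Gamma(u,v)$. They are therefore locally affine throughout $O$ exactly when $D^2\Gamma(T,T)=0$ throughout $O$.

In that case, the weights $0$ along $T$ and $1$ on a complement are admissible. So $\kappa(p)\le k$ on $O$, and everywhere by lower semicontinuity. Since $\kappa_2(p)\ge k$ on $O$, we get $\kappa=k$.

Otherwise, at some $p\in O$ the spaces $U$ and $W$ in the definition of $\kappa_2(p)$ cannot both equal $T$. Then $\kappa\ge\kappa_2(p)\ge k+\frac12$. ∎

### B.5 Proof of Theorem 4.4

Let $d=5n+7$. Name the coordinates of $\mathbb R^d$ as $z\in\mathbb R^2$ and, for $i=0,\dots,n$, as $u_i=(a_i,b_i,c_i)$ and $y_i=(y_{i1},y_{i2})$. Put
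$$B(u_i)=\begin{pmatrix}a_i&b_i\\b_i&c_i\end{pmatrix},\qquad \xi=\begin{pmatrix}1\\0\end{pmatrix},$$
$$\Gamma=z+\sum_{i=0}^nB(u_i)y_i+\sum_{i=1}^n\det B(u_i)\,B(u_{i-1})\xi .$$

**Step 1: all points are alike.** Expand $\Gamma$ around a point $(\bar u,\bar y,\bar z)$, in the increments $(u,y,z)$. The $i$th cubic term creates the quadratic terms
$$\ell_i(u_i)\,B(u_{i-1})\xi+\det B(u_i)\,B(\bar u_{i-1})\xi ,$$
where $\ell_i$ is linear. Now $\det B(u_i)\,I=B(u_i)\operatorname{adj}B(u_i)$, and the adjugate is linear in $u_i$. The whole quadratic part can therefore be written $\sum_iB(u_i)(y_i+L_i(u))$, with each $L_i$ linear. The linear part is $z+L(u,y)$, with $L$ linear, and the cubic part is unchanged.

The invertible linear substitution $y_i'=y_i+L_i(u)$, $z'=z+L(u,y)$ turns the increment of $\Gamma$ into $\Gamma(u,y',z')$. So $\kappa(\cdot)$ and $\kappa_2(\cdot)$ are constant on $\mathbb R^d$, and may be computed at the origin.

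**Step 2: upper bound.** Give weight $\tau_i$ to the three coordinates of $u_i$, weight $1-\tau_i$ to the two of $y_i$, and weight $1$ to the two of $z$. Since $2\tau_i+\tau_{i-1}=1$, these weights are admissible. Their sum is $2n+4+\sum_i\tau_i$.

**Step 3: the given coordinates are optimal.** Let $\sigma_i=10(-2)^{n-i}$. For $\lambda>0$, let $T_\lambda$ multiply each coordinate by a power of $\lambda$, with exponents

- $\sigma_i,\ \sigma_i+1,\ \sigma_i+2$ for $a_i,b_i,c_i$;
- $2-\sigma_i,\ 1-\sigma_i$ for $y_{i1},y_{i2}$;
- $2,\ 3$ for $z_1,z_2$.

These exponents are all distinct. Since $2\sigma_i+\sigma_{i-1}=0$, we have $\Gamma\circ T_\lambda=\operatorname{diag}(\lambda^2,\lambda^3)\,\Gamma$. So, for fixed weights, $T_\lambda$ preserves the set of flags that satisfy (A.1) at the origin.

By Gaussian elimination, every subspace has a basis whose vectors have distinct leading coordinates, where the leading coordinate is the nonzero one of least exponent. As $\lambda\to0$, the image of the subspace converges to the span of those coordinate axes. Condition (A.1) is closed, so any weights that are admissible for some flag are admissible for a coordinate flag.

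**Step 4: lower bound.** Take admissible weights on the coordinates. The monomials $z_1$, $z_2$, $a_iy_{i1}$ and $c_iy_{i2}$ show that the coordinates other than the $b_i$ have total weight at least $2n+4$. The monomial $b_i^2b_{i-1}$ appears in the second component, so
$$2w(b_i)+w(b_{i-1})\ge1\qquad(i=1,\dots,n).$$
Multiply the $i$th inequality by $\tau_{n+1-i}$ and add. The coefficient of $w(b_i)$ is $2\tau_{n+1-i}+\tau_{n-i}=1$ for $i\ge1$, and $\tau_n\le1$ for $i=0$. Hence $\sum_iw(b_i)\ge\sum_i\tau_i$, which matches Step 2.

Steps 2 to 4 also apply to $\Gamma$ with its cubic terms deleted, using weight $0$ for every $u_i$ and omitting the inequalities on the $b_i$. They then give the value $2n+4$. By Theorem 4.2, this is $\kappa_2$ at the origin.

Finally, for $i\ge1$, $\tau_i$ is an odd integer divided by $2^i$. So $\tau_1+\dots+\tau_n$ has denominator exactly $2^n$. ∎
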